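# When extended quasi-likelihood can be made exact: proper dispersion models with prescribed mean and unit variance function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joint modelling of mean and dispersion often rests either on the extended quasi-likelihood, which accepts any variance function $V$ but is not a likelihood, or on a short list of proper dispersion models. For every smooth $V$ on an open convex subset of $\mathbb R^k$, we decide whether there is a regular proper dispersion model with unit variance function $V$ whose position parameter is exactly the mean. There is one if and only if $(\det V)^{-1/2}$ has an infinite first moment on both sides of every hyperplane that cuts the domain. If the domain contains no line, the deviance can then be chosen so that the extended quasi-likelihood formula is an exact density and the scaled deviance is exactly chi-squared. On such domains, a second necessary and sufficient condition governs models with an unrestricted dispersion matrix and a diffeomorphic residual. We construct these models explicitly and classify them. In our models $\phi V(\mu)$ is the variance of the small-dispersion normal limit. We show that an exact variance is much more restrictive: a univariate dispersion model with an analytic deviance, a mild tail bound, mean $\mu$ and variance $\phi V(\mu)$ must be an exponential dispersion model.

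**MSC 2020 subject classifications:** Primary 62J12, 62E10; secondary 62H05, 62J07.

**Keywords and phrases:** extended quasi-likelihood, Fisher-orthogonality, multivariate dispersion models, proper dispersion models, variance function.

**Contents:** 1. Introduction. 2. Proper dispersion models and mean parametrization. 3. The balanced deviance. 4. Theoretical results. 5. Joint regression for mean and dispersion. 6. Computation and examples. 7. Further extensions and discussion. Appendix.

## 1. Introduction

### 1.1. From extended quasi-likelihood to proper dispersion models

Quasi-likelihood ([25]) lets the analyst choose the variance function $V$ freely, but it gives no criterion for the dispersion $\phi$. To supply one, [20] proposed to treat

$$\{2\pi\phi V(y)\}^{-1/2}\exp\Big\{-\frac{d(y,\mu)}{2\phi}\Big\} \tag{1.1}$$

as if it were a density, with $d$ equal to the quasi-deviance

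$$d_Q(y,\mu)=2\int_\mu^y\frac{y-t}{V(t)}\,dt. \tag{1.2}$$

This is the extended quasi-likelihood. The unnormalized double exponential family of [11] gives the same inferences ([17]). In general (1.1) does not integrate to one, and estimators derived from it can be inconsistent ([10]). Dividing by the integral spoils the simple form and usually does not give mean $\mu$.

For this reason Antoniadis, Gijbels, Lambert-Lacroix and Poggi [1] base joint estimation and variable selection on the proper dispersion models of [13]. That approach works best when three properties hold together.

- Formula (1.1) is a density for all $\mu$ and $\phi$. The dispersion submodel of [24] is then exactly a gamma model, and $\mu$ and $\phi$ are orthogonal.
- The parameter $\mu$ is the mean, so that a covariate acting on $\phi$ has no effect on the expected response.
- The unit variance function of $d$ is the $V$ chosen by the analyst.

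Of the six models listed in [1], three have the first two properties: the normal, the inverse Gaussian and the simplex model of [4]. We know of no other univariate example in the literature, up to affine changes. The lognormal model, for instance, has mean $\mu e^{\phi/2}$. An exact likelihood has thus been obtained at the cost of the free choice of $V$.

### 1.2. Prescribing the mean and the unit variance function

We keep formula (1.1) and the function $V$, and treat the deviance as the unknown. We do this for responses in any open convex set $\Omega\subseteq\mathbb R^k$ and any smooth positive definite $V$. Our contributions are the following.

(i) We give a necessary and sufficient condition on $V$ for a regular proper dispersion model with mean $\mu$ to exist. When $\Omega$ contains no line, as for positive or bounded responses, the same condition gives all three properties (Theorem 4.1).

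(ii) When $\Omega$ contains no line, we solve the same problem for the models of [15] with a full dispersion matrix, assuming that the residual is a diffeomorphism onto $\mathbb R^k$. The solution is explicit and has the Gaussian normalizing constant. All other solutions derive from it (Theorem 4.2).

(iii) On an interval other than $\mathbb R$, only one continuous unimodal deviance has the three properties (Theorem 4.3).

(iv) For univariate dispersion models, proper or not, with an analytic deviance and a tail bound, mean $\mu$ and variance exactly $\phi V(\mu)$ force an exponential dispersion model (Theorem 4.4). This is why we prescribe $V$ as the unit variance function.

Proper dispersion models have mostly been built from transformation groups or from special integrals; see [8, 13]. The large families in [16] are of location type. Multivariate constructions are given in [14, 15], where the position parameter need not be the mean. Particular multivariate families with exact mean are known, such as the inverse Gaussian family of [19]. The classical rigidity theorem says that only the normal, gamma and inverse Gaussian models are both proper and exponential ([7, 9], [13, Theorem 5.6]). A related characterization through unbiased tests is in [3]. These rigidity results assume an exponential family, whereas Theorem 4.4 derives one.

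Our explicit construction pairs points on opposite sides of $\mu$ that cut off equal first moments. For a single centred law on the line, this pairing goes back to Skorokhod [23] and is studied by Pinelis [21]; see also the shadows of [6]. We apply it to one fixed measure, at all centres and along all lines. The pairing of the two roots of the inverse Gaussian deviance is used in [18], and other self-inverse maps are used to generate densities in [2, 12]. The convexity step in the proof of Theorem 4.1 is in the spirit of the Lévy–Steinitz rearrangement theorem ([22]).

Section 2 fixes the framework and Section 3 defines the new deviance. The main theorems are stated and proved in Section 4. Section 5 treats regression, and Section 6 gives a sampler and examples, including Wedderburn's variance function $\mu^2(1-\mu)^2$. Section 7 discusses extensions and limitations.

## 2. Proper dispersion models and mean parametrization

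Throughout, $\Omega\subseteq\mathbb R^k$ is nonempty, open and convex. The function $V$ maps $\Omega$ to the positive definite $k\times k$ matrices and is smooth, meaning $C^\infty$. We put

$$a(y)=\{\det V(y)\}^{-1/2},\qquad \nu(dy)=a(y)\,dy .$$

Every smooth positive function $a$ arises in this way.

### 2.1. Models with a scalar dispersion

A *unit deviance* is a measurable function $d:\Omega\times\Omega\to[0,\infty)$ that vanishes exactly on the diagonal. It has *unit variance function* $V$ if it is smooth and

$$d(y,\mu)=(y-\mu)^TV(\mu)^{-1}(y-\mu)+O(|y-\mu|^3)\qquad\text{as } y\to\mu .$$

A *proper dispersion model* is a family of probability densities

$$f(y;\mu,\phi)=c(\phi)\,a(y)\exp\Big\{-\frac{d(y,\mu)}{2\phi}\Big\},\qquad \mu\in\Omega,\ \phi>0. \tag{2.1}$$

We call the model

- *regular* if $d$ has unit variance function $V$;
- *mean-parametrized* if $\mathbb E|Y|<\infty$ and $\mathbb EY=\mu$ for all parameter values;
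- *exact* if $c(\phi)=(2\pi\phi)^{-k/2}$, so that (2.1) is (1.1) when $k=1$.

Write $D=d(Y,\mu)$. In an exact model $\mathbb Ee^{-tD/\phi}=(1+2t)^{-k/2}$, so $D\sim\phi\chi^2_k$. If the model is also regular, the density of $(Y-\mu)/\sqrt\phi$ converges pointwise to that of $\mathcal N(0,V(\mu))$ as $\phi\to0$.

### 2.2. Models with a dispersion matrix

By a *residual* we mean a map $r:\Omega\times\Omega\to\mathbb R^k$ such that $r(\mu,\mu)=0$ and each $r(\cdot,\mu)$ is a $C^1$ diffeomorphism of $\Omega$ onto $\mathbb R^k$. Following [15], we consider families of probability densities

$$f(y;\mu,\Sigma)=c(\Sigma)\,a(y)\exp\Big\{-\frac12\,r(y,\mu)^T\Sigma^{-1}r(y,\mu)\Big\}, \tag{2.2}$$

where $\Sigma$ ranges over all positive definite matrices. Mean parametrization is defined as before. The choice $\Sigma=\phi I$ gives a model (2.1) with $d=|r|^2$.

### 2.3. Two conditions on the variance function

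Let $S$ be the unit sphere with surface measure $du$, which is counting measure when $k=1$. For $\mu\in\Omega$ and $u\in S$, put $\bar s(\mu,u)=\sup\{s:\mu+su\in\Omega\}$ and

$$M(\mu,u,s)=\int_0^s t^k a(\mu+tu)\,dt,\qquad M(\mu,u)=M(\mu,u,\bar s(\mu,u))\in(0,\infty].$$

By Fatou's lemma, $M(\mu,u)$ is lower semicontinuous on $\Omega\times S$. The two conditions are:

**(C1)** $\displaystyle\int_\Omega\{v^T(y-\mu)\}_+\,\nu(dy)=\infty$ for all $\mu\in\Omega$ and $v\in S$.

**(C2)** $M(\mu,u)=\infty$ for all $\mu\in\Omega$ and $u\in S$.

In polar coordinates the integral in (C1) equals $\int_S(v^Tu)_+M(\mu,u)\,du$. Hence (C2) implies (C1). For $k=1$ the two coincide, and say that $\int|y-\mu|V(y)^{-1/2}dy$ diverges at both ends of $\Omega$.

## 3. The balanced deviance

Assume (C2), and let $y=\mu+su\in\Omega$ with $s>0$ and $u\in S$. The *conjugate* of $y$ is the unique point $y^*=\mu-s^*u\in\Omega$, with $s^*>0$, such that

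$$M(\mu,-u,s^*)=M(\mu,u,s). \tag{3.1}$$

Define $\zeta>0$ by

$$\zeta^k=\frac{k}{2a(\mu)}\int_{-s^*}^{s}|t|^{k-1}a(\mu+tu)\,dt. \tag{3.2}$$

The *balanced residual* and the *balanced deviance* are

$$r_V(y,\mu)=\zeta\,V(\mu)^{-1/2}u,\qquad d_V(y,\mu)=|r_V(y,\mu)|^2, \tag{3.3}$$

with $r_V(\mu,\mu)=0$. Thus $r_V$ is a positive multiple of the Pearson residual, and $r_V(y^*,\mu)=-r_V(y,\mu)$. For $k=1$ the definitions read

$$\int_{y^*}^{y}\frac{t-\mu}{\sqrt{V(t)}}\,dt=0,\qquad d_V(y,\mu)=\frac14\Big(\int_{y^*}^{y}\frac{dt}{\sqrt{V(t)}}\Big)^2. \tag{3.4}$$

**Remark 3.1.** Let $k=1$ and $x=y-\mu$. Expanding (3.4) gives $\mu-y^*=x-V'(\mu)x^2/\{3V(\mu)\}+O(x^3)$, and then

$$d_V(y,\mu)=\frac{x^2}{V(\mu)}-\frac{V'(\mu)\,x^3}{3V(\mu)^2}+O(x^4)=d_Q(y,\mu)+O(x^4).$$

So the balanced deviance changes the quasi-deviance only from the fourth order on.

## 4. Theoretical results

The first theorem settles the existence problem for a scalar dispersion, in every dimension.

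**Theorem 4.1.**

*(a) If some unit deviance makes (2.1) a mean-parametrized model, then (C1) holds.*

*(b) If (C1) holds, there is a regular mean-parametrized model (2.1) with unit variance function $V$.*

*(c) If (C1) holds and $\Omega$ contains no line, this model can be chosen to be exact.*

The second theorem treats a full dispersion matrix and describes all solutions.

**Theorem 4.2.** *Suppose that $\Omega$ contains no line.*

*(a) Some residual makes (2.2) a mean-parametrized model if and only if (C2) holds.*

*(b) Under (C2), $r_V$ is such a residual, with $c(\Sigma)=\det(2\pi\Sigma)^{-1/2}$. It is smooth on $\Omega\times\Omega$, and analytic if $V$ is. The deviance $d_V$ has unit variance function $V$. The matrix $r_V(Y,\mu)r_V(Y,\mu)^T$ has the Wishart law of $ZZ^T$, where $Z\sim\mathcal N(0,\Sigma)$.*

*(c) Under (C2), the residuals that give mean-parametrized models are exactly the maps $r(y,\mu)=\Psi_\mu(r_V(y,\mu))$ with the following properties. Each $\Psi_\mu$ is an odd $C^1$ diffeomorphism of $\mathbb R^k$. The function $|\det(\Psi_\mu^{-1})'|$ does not depend on $\mu$ and is integrable against every centred normal density.*

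In one dimension the balanced deviance is already forced by a scalar dispersion.

**Theorem 4.3.** *Let $k=1$ and $\Omega\ne\mathbb R$, and assume (C1).*

*(a) With $d=d_V$, formula (1.1) is a density with mean $\mu$ for all $\mu$ and $\phi$.*

*(b) Suppose that (2.1) is mean-parametrized, and that each $d(\cdot,\mu)$ is continuous and has intervals as sublevel sets. Then $d=\Gamma(d_V)$ for a nondecreasing function $\Gamma$ that does not depend on $\mu$. If the model is exact, then $d=d_V$.*

*(c) In the model of (a), the score for $\mu$ is $D/\{\phi(\mu-Y^*)\}$. The Fisher information matrix of $(\mu,\phi)$ is finite and equals*

$$\operatorname{diag}\Big(\frac1{\phi^2}\,\mathbb E\frac{D^2}{(Y-\mu)(\mu-Y^*)},\ \frac1{2\phi^2}\Big).$$

The last theorem shows what happens when the variance is prescribed exactly. The model need not be proper, and it may have atoms.

**Theorem 4.4.** *Let $k=1$ and let $\mathcal Y$ be an interval with interior $\Omega$. Let $d$ be continuous on $\mathcal Y\times\Omega$ and a real-analytic unit deviance on $\Omega\times\Omega$. For $\phi$ in a sequence tending to zero, let $\nu_\phi$ be measures on $\mathcal Y$ such that $e^{-d(y,\mu)/(2\phi)}\nu_\phi(dy)$ is a probability measure with mean $\mu$ and variance $\phi V(\mu)$, for every $\mu\in\Omega$. Assume that*

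$$\sup_{\mu\in I}\mathbb E\big[(1+Y^2)1\{Y\notin J\}\big]=O(\phi^N)\quad\text{for every } N, \tag{4.1}$$

*whenever $I,J\subset\Omega$ are compact intervals with $I$ in the interior of $J$. Then $d=d_Q$ on $\Omega\times\Omega$, so the family is an exponential dispersion model.*

**Remark 4.1.** Condition (4.1) is automatic if the likelihood ratio is monotone, that is, if $\partial_y\partial_\mu d\le0$. Indeed, let $b=\max J$. For $y\ge b$ and $\mu\in I$ we have $d(y,\mu)-d(y,b)\ge d(b,\mu)$. The upper tail in (4.1) is therefore at most $e^{-d(b,\mu)/(2\phi)}\{1+b^2+\phi V(b)\}$, and the lower tail is similar.

Condition (4.1) also holds in the model of Theorem 4.3(a) if its variance is $\phi V(\mu)$. There $d_V$ is bounded away from zero for $y\notin J$ and $\mu\in I$, and one compares with $\phi=1$. Combining Theorem 4.4 with the classical rigidity theorem, we see that for analytic $V$ this model has variance exactly $\phi V(\mu)$ only in the inverse Gaussian case, up to affine changes.

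The proofs use the standard facts A1–A4 of the Appendix and one lemma. Call a set $A\subseteq\Omega$ *balanced* at $\mu$ if

$$\int_A(1+|y|)\,d\nu<\infty\qquad\text{and}\qquad\int_A(y-\mu)\,d\nu=0.$$

**Lemma 4.1.** *Fix $\mu\in\Omega$ and a measurable $d:\Omega\to[0,\infty)$. Suppose that $e^{-d/(2\phi)}\nu$ can be normalized to a probability measure $P_\phi$ for each $\phi>0$.*

*(a) If every $P_\phi$ has mean $\mu$, then every set $\{d\le t\}$ is balanced at $\mu$.*

*(b) If every set $\{d\le t\}$ is balanced at $\mu$, then each $P_\phi$ with a finite first moment has mean $\mu$. The first moment is always finite if $\Omega$ contains no line.*

*Proof.* In (a), the image of $(y-\mu)\nu(dy)$ under $d$ has zero Laplace transform, so it vanishes by A1. For (b), write

$$e^{-d/(2\phi)}=\frac1{2\phi}\int_0^\infty e^{-t/(2\phi)}1\{d\le t\}\,dt$$

and apply Fubini's theorem. If $\Omega$ contains no line, we may assume by A2 that all coordinates are positive on $\Omega$. Tonelli's theorem then gives $\int y\,dP_\phi=\mu$ directly. □

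*Proof of Theorem 4.1.* For (a), fix $v\in S$ and put $I_\pm(\mu)=\int\{v^T(y-\mu)\}_\pm\,d\nu$. By Lemma 4.1(a) and monotone convergence, $I_+=I_-$ on $\Omega$. Suppose that both are finite at some $\mu$. Moving to $\mu+\varepsilon v\in\Omega$, with $\varepsilon>0$, strictly decreases $I_+$ and does not decrease $I_-$. This is a contradiction, so (C1) holds.

Now assume (C1). We exhaust $\Omega$ by balanced star-shaped sets. If such a set reaches distance $s(u)$ from $\mu$ in direction $u$, its first moment about $\mu$ is $\int_S u\,M(\mu,u,s(u))\,du$. Balance is therefore a linear condition on the function $u\mapsto M(\mu,u,s(u))$, and we work with this function.

*Step 1: enlarging a set to a balanced one.* Let $G$ be continuous on $\Omega\times S$, with $0\le G<M$. We claim that there is a smooth $F$ on $\Omega\times S$ with

$$G<F<M,\qquad \int_S uF(\mu,u)\,du=0\quad\text{for all }\mu. \tag{4.2}$$

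Fix $\mu$, and let $\mathcal C$ be the convex set of smooth functions $f$ on $S$ with $G(\mu,\cdot)<f<M(\mu,\cdot)$. By A3 it has an element $f_0$. Given $v\in S$, the function $\{M(\mu,u)-f_0(u)\}1\{v^Tu>0\}$ is nonnegative and lower semicontinuous. By A3 it is the increasing limit of smooth functions $g_n\ge0$. Then $f_0+g_n/2\in\mathcal C$, and (C1) gives

$$v^T\int_S u\,(f_0+g_n/2)\,du\to\infty .$$

So the convex set $\{\int_S uf\,du:f\in\mathcal C\}$ lies in no half-space, and hence equals $\mathbb R^k$. Choose $f\in\mathcal C$ with $\int_S uf\,du=0$.

Since $S$ is compact and $M$ is lower semicontinuous, the same $f$ satisfies $G(\mu',\cdot)<f<M(\mu',\cdot)$ for all $\mu'$ near $\mu$. The requirements in (4.2) are preserved by convex combinations. A partition of unity in $\mu$ therefore proves the claim.

*Step 2: a smooth exhaustion.* Write $|x|_\mu^2=x^TV(\mu)^{-1}x$. By A3 there is a smooth $\varepsilon(\mu)>0$ such that

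$$F_0(\mu,u):=\{\varepsilon(\mu)/|u|_\mu\}^{k+1}<M(\mu,u).$$

Since $F_0$ is even in $u$, we have $\int_S uF_0\,du=0$. Again by A3, choose continuous $G_j$ with $0\le G_j<M$ and $G_j\to M$ pointwise. For $j\ge1$, let $F_j$ be given by Step 1 with $G=\max(F_{j-1},G_j)$. Then $F_j$ increases strictly to $M$.

For $j\ge0$, take a smooth $\chi_j$ on $[0,\infty)$ that is $0$ on $[0,j]$, is $1$ on $[j+2,\infty)$, and has positive derivative in between. Arrange that $\chi_0(\tau)=\tau^{k+1}$ for $\tau\le1/2$. With $F_{-1}=0$, put

$$F(\mu,u,\tau)=\sum_{j\ge0}\chi_j(\tau)\{F_j(\mu,u)-F_{j-1}(\mu,u)\}.$$

The sum is locally finite. As a function of $\tau>0$ it has positive derivative and increases from $0$ to $M(\mu,u)$. Hence the equation $M(\mu,u,s)=F(\mu,u,\tau)$ defines a smooth function $s(\mu,u,\tau)$, with $\partial_\tau s>0$, which increases from $0$ to $\bar s(\mu,u)$. The compact sets

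$$A(\mu,\tau)=\{\mu+tu:\ u\in S,\ 0\le t\le s(\mu,u,\tau)\}$$

increase to $\Omega$. They are balanced at $\mu$, because $\int_S uF\,du=0$.

The mass $m(\mu,\tau)=\nu(A(\mu,\tau))$ is smooth for $\tau>0$ and increases strictly from $0$ to $\nu(\Omega)$. Let $\tau(y,\mu)$ be the least $\tau$ with $y\in A(\mu,\tau)$. With $\omega_k$ the volume of the unit ball, define

$$d_0(y,\mu)=\{m(\mu,\tau(y,\mu))/\omega_k\}^{2/k},\qquad \bar t=\{\nu(\Omega)/\omega_k\}^{2/k}.$$

Then $d_0$ is a unit deviance with values in $[0,\bar t)$, and it is smooth off the diagonal. For $t<\bar t$ the set $\{d_0(\cdot,\mu)\le t\}$ is balanced at $\mu$, and

$$\nu\{d_0(\cdot,\mu)\le t\}=\omega_k t^{k/2}. \tag{4.3}$$

By continuity of $m$ and $s$, this set stays in a compact subset of $\Omega$ when $\mu$ does.

*Step 3: regularity on the diagonal.* Put $K(x,\mu)=\{\int_0^1t^ka(\mu+tx)\,dt\}^{1/(k+1)}$, which is smooth and positive. For $\tau\le1/2$ the equation defining $s$ is

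$$s\,K(su,\mu)\,|u|_\mu=\varepsilon(\mu)\,\tau. \tag{4.4}$$

Near the diagonal we thus have $\tau(y,\mu)^2=\varepsilon(\mu)^{-2}K(y-\mu,\mu)^2|y-\mu|_\mu^2$, a smooth function.

By the implicit function theorem, the solution $s$ of (4.4) extends smoothly across $\tau=0$. It satisfies $s(\mu,u,-\tau)=-s(\mu,-u,\tau)$, and $s/\tau$ is smooth and positive. Consequently

$$\frac{m(\mu,\tau)}{\tau^k}=\int_S\Big(\frac s\tau\Big)^k\int_0^1t^{k-1}a(\mu+tsu)\,dt\,du$$

extends to a smooth positive function that is even in $\tau$. By A4 it is a smooth function of $(\mu,\tau^2)$. Therefore $d_0(y,\mu)=b(y,\mu)|y-\mu|_\mu^2$ near the diagonal, with $b$ smooth and positive.

Since $a(\mu)\{\det V(\mu)\}^{1/2}=1$, the left side of (4.3) is asymptotic to $\omega_k\{t/b(\mu,\mu)\}^{k/2}$ as $t\to0$. So $b(\mu,\mu)=1$, and $d_0$ has unit variance function $V$.

*Step 4: normalization.* Suppose first that $\Omega$ contains no line. By A2, some hyperplane cuts off a nonempty bounded part of $\Omega$, so (C1) forces $\nu(\Omega)=\infty$. Then (4.3) holds for all $t$, and

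$$\int_\Omega e^{-d_0/(2\phi)}d\nu=\int_{\mathbb R^k}e^{-|z|^2/(2\phi)}dz=(2\pi\phi)^{k/2}.$$

Lemma 4.1(b) now proves (c).

For general $\Omega$, take $0<t_1<t_2<\cdots\uparrow\bar t$ and compact sets $\Omega_j\uparrow\Omega$. Put

$$B_j=\sup_{\mu\in\Omega_j}\int_{\{d_0\le t_{j+1}\}}(1+|y|)\,d\nu<\infty .$$

Choose a smooth strictly increasing $\Gamma$ on $[0,\bar t)$ with $\Gamma(t)=t$ near $0$ and $\Gamma(t_j)\ge j\{j+\log(1+B_j)\}$. Set $d=\Gamma(d_0)$. For fixed $(\mu,\phi)$ and large $j$, the set $\{t_j<d_0\le t_{j+1}\}$ contributes at most $e^{-j}$ to $\int(1+|y|)e^{-d/(2\phi)}d\nu$. This integral is therefore finite. By (4.3), the normalizing constant does not depend on $\mu$. Lemma 4.1(b) proves (b). □

*Proof of Theorem 4.2.* We first prove (b), which also gives sufficiency in (a). Put $x=y-\mu$, $\rho=s^*/s$ and $h=\zeta/s$. Equations (3.1) and (3.2) become

$$\int_0^\rho t^ka(\mu-tx)\,dt=\int_0^1t^ka(\mu+tx)\,dt,$$

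$$h^k=\frac k{2a(\mu)}\Big\{\int_0^\rho t^{k-1}a(\mu-tx)\,dt+\int_0^1t^{k-1}a(\mu+tx)\,dt\Big\}.$$

These equations also make sense at $x=0$, where $\rho=h=1$. The left side of the first has positive derivative in $\rho$. By the implicit function theorem, $\rho$ and $h$ are smooth on $\Omega\times\Omega$, and analytic if $V$ is. The same then holds for $r_V=hV(\mu)^{-1/2}x$, and $d_V$ has unit variance function $V$.

Fix $\mu$ and $u$. Differentiating (3.1) and (3.2) in $s$ gives

$$(s^*)^ka(y^*)\,\partial_ss^*=s^ka(y),\qquad 2a(\mu)\zeta^{k-1}\partial_s\zeta=\Big(1+\frac1\rho\Big)s^{k-1}a(y). \tag{4.5}$$

As $s\uparrow\bar s(\mu,u)$, condition (C2) forces $s^*\uparrow\bar s(\mu,-u)$. At least one of these limits is finite, since $\Omega$ contains no line. On that side, (C2) makes the integral in (3.2) diverge. Thus $\zeta$ increases from $0$ to $\infty$ along every ray, and $r_V(\cdot,\mu)$ is a bijection onto $\mathbb R^k$. In polar coordinates, (4.5) gives its Jacobian:

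$$\det\partial_yr_V=a(\mu)\Big(\frac\zeta s\Big)^{k-1}\partial_s\zeta=a(y)\,\frac{1+\rho}{2\rho}>0 .$$

By continuity this holds at $y=\mu$ too. So $r_V$ is a residual.

Let $T$ be the inverse of $r_V(\cdot,\mu)$, and let $w(z)$ be the value of $\rho/(1+\rho)$ at $y=T(z)$. The image of $\nu$ under $r_V(\cdot,\mu)$ is $2w(z)\,dz$. The points $T(z)$ and $T(-z)$ are conjugate, and conjugation replaces $\rho$ by $1/\rho$. Hence

$$w(z)+w(-z)=1,\qquad w(z)T(z)+w(-z)T(-z)=\mu. \tag{4.6}$$

By the first identity, $\int\psi(r_V)\,d\nu=\int\psi(z)\,dz$ for every even measurable $\psi\ge0$. This gives the constant $c(\Sigma)$ and the Wishart law. By the second, $\{r_V\in E\}$ is balanced at $\mu$ for every bounded Borel set $E$ with $E=-E$. Lemma 4.1(b), applied to $d=r_V^T\Sigma^{-1}r_V$, shows that the mean is $\mu$. This proves (b).

The same two identities show that every map described in (c) gives a mean-parametrized model. Indeed, its normalizing integral is $\int e^{-z^T\Sigma^{-1}z/2}|\det(\Psi_\mu^{-1})'(z)|\,dz$, and $\Psi_\mu^{-1}$ maps centred ellipsoids to bounded symmetric sets.

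Conversely, let $r$ be any residual that gives a mean-parametrized model. Fix $\mu$, let $U$ be the inverse of $r(\cdot,\mu)$, and put $\eta(z)=a(U(z))|\det U'(z)|$. The mean condition and A1 give

$$\eta(z)\{U(z)-\mu\}+\eta(-z)\{U(-z)-\mu\}=0. \tag{4.7}$$

The map $\iota(y)=U(-r(y,\mu))$ is a $C^1$ involution of $\Omega$ that fixes $\mu$. By (4.7), it sends $y=\mu+su=U(z)$ to $\mu-\sigma u$, where $\sigma/s=\eta(z)/\eta(-z)$. It therefore maps the part of each ray in $\Omega$ homeomorphically onto that of the opposite ray. So $\sigma$ increases from $0$ to $\bar s(\mu,-u)$ as $s$ increases from $0$ to $\bar s(\mu,u)$.

The chain rule and polar coordinates give

$$\frac s\sigma=\frac{\eta(-z)}{\eta(z)}=\frac{a(\iota(y))}{a(y)}\,|\det\iota'(y)|=\frac{a(\mu-\sigma u)}{a(\mu+su)}\Big(\frac\sigma s\Big)^{k-1}\partial_s\sigma .$$

That is, $\sigma^ka(\mu-\sigma u)\,\partial_s\sigma=s^ka(\mu+su)$. Integrating, we obtain

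$$M(\mu,-u,\sigma)=M(\mu,u,s). \tag{4.8}$$

In the limit, $M(\mu,-u)=M(\mu,u)$ for all $\mu$ and $u$. If these were finite, moving $\mu$ slightly in direction $u$ would strictly decrease $M(\mu,u)$ and would not decrease $M(\mu,-u)$. Hence (C2) holds, which completes (a).

Comparing (4.8) with (3.1) gives $\iota(y)=y^*$. Both $r$ and $r_V$ change sign under this map, so $\Psi_\mu=r(T(\cdot),\mu)$ is an odd diffeomorphism. By (4.6), the even part of $\eta$ is $|\det(\Psi_\mu^{-1})'|$. Its integral against $e^{-z^T\Sigma^{-1}z/2}$ equals $1/c(\Sigma)$. By A1 it does not depend on $\mu$, which completes (c). □

*Proof of Theorem 4.3.* Part (a) is the case $k=1$ of Theorem 4.2(b).

For (b), let $t>0$. The set $\{d(\cdot,\mu)\le t\}$ is an interval, closed in $\Omega$, that contains a neighbourhood of $\mu$. It is balanced by Lemma 4.1(a). Its first moment is thus finite, so it is compact by (C1), and its end points are conjugate. It therefore equals $\{d_V(\cdot,\mu)\le m(t)^2/4\}$, where $m(t)$ is its $\nu$-measure. By A1, the function $m$ is determined by $c$ and does not depend on $\mu$. Hence

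$$d=\inf\{t>0:\ d_V\le m(t)^2/4\}.$$

In an exact model $m(t)=2\sqrt t$, so $d=d_V$.

For (c), fix $y\ne\mu$ and put $m=\int_{y^*}^ya(t)\,dt$. Differentiating the first equation of (3.4) in $\mu$ gives $(\mu-y^*)a(y^*)\,\partial_\mu y^*=m$. Thus $\partial_\mu m=-m/(\mu-y^*)$, and

$$-\frac12\,\partial_\mu d_V(y,\mu)=\frac{d_V(y,\mu)}{\mu-y^*}. \tag{4.9}$$

By (4.6), given $D$, the response takes two values $\mu+s$ and $\mu-s^*$, with probabilities $s^*/(s+s^*)$ and $s/(s+s^*)$. The score for $\mu$ therefore has conditional mean zero and conditional second moment $D^2/(\phi^2ss^*)$. The latter is integrable, because $ss^*$ increases with $D$ and $ss^*/D\to V(\mu)$ as $D\to0$. The score for $\phi$ is $(D-\phi)/(2\phi^2)$, a function of $D\sim\phi\chi^2_1$. This gives the stated matrix. □

*Proof of Theorem 4.4.* Write $\simeq$ for equality up to $O(\phi^N)$ for every $N$. Fix $\mu\in\Omega$ and any compact interval $J\subset\Omega$ with $\mu$ in its interior. For $i=0,1$, put

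$$A_i(\mu')=\int_Jy^ie^{-d(y,\mu')/(2\phi)}\nu_\phi(dy).$$

By (4.1), $A_0(\mu')\simeq1$ and $A_1(\mu')\simeq\mu'$, uniformly for $\mu'$ near $\mu$. Since $J$ is compact, we may differentiate under the integral, and $A_i''=O(\phi^{-2})$ near $\mu$. Taylor's formula, with a step equal to a high power of $\phi$, then gives $A_0'(\mu)\simeq0$ and $A_1'(\mu)\simeq1$. With $\psi(y)=-\frac12\partial_\mu d(y,\mu)$, this says

$$\mathbb E[\psi(Y)1_J(Y)]\simeq0,\qquad \mathbb E[(Y-\mu)\psi(Y)1_J(Y)]\simeq\phi .$$

Put $R(y)=V(\mu)\psi(y)-(y-\mu)$. The two moment assumptions and (4.1) yield

$$\mathbb E[R(Y)1_J(Y)]\simeq0,\qquad \mathbb E[(Y-\mu)R(Y)1_J(Y)]\simeq0. \tag{4.10}$$

The function $R$ is analytic on $\Omega$, and $R(\mu)=0$. Suppose that it is not identically zero. Then one of $R(y)$ and $(y-\mu)R(y)$ equals $(y-\mu)^{2j}b(y)$, with $j\ge1$, $b$ analytic and $b(\mu)\ne0$. Choose $J$ so that $b$ has no zero on $J$. By Jensen's inequality, the corresponding expectation in (4.10) has modulus at least

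$$\min_J|b|\cdot\big\{\mathbb E[(Y-\mu)^21_J(Y)]\big\}^j\ \sim\ \min_J|b|\cdot\{\phi V(\mu)\}^j .$$

This contradicts (4.10). Hence $\partial_\mu d(y,\mu)=-2(y-\mu)/V(\mu)$ for all $y,\mu\in\Omega$. Integrating from $\mu=y$ gives (1.2). □

**Remark 4.2.** Orthogonality holds in every dimension. Consider the models constructed for Theorem 4.1, or that of Theorem 4.2(b) with $\Sigma=\phi\Sigma_0$. The sublevel sets of $d$ are compact, locally uniformly in $\mu$. For smooth compactly supported $\psi$, the integral $\int\psi(d)\,d\nu$ does not depend on $\mu$. Differentiating gives $\int\psi'(d)\,\partial_\mu d\,d\nu=0$. So whenever the score for $\mu$ is square integrable, it has conditional mean zero given $D$ and is orthogonal to the score for $\phi$.

**Remark 4.3.** The proof of Theorem 4.1(a) allows $c$ to depend on $\mu$ as well as on $\phi$. When (C1) fails, therefore, no deviance gives mean $\mu$ for all $\mu$ and $\phi$, even if (1.1) is renormalized.

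## 5. Joint regression for mean and dispersion

Under the assumptions of Theorem 4.3, let $Y_1,\dots,Y_n$ be independent with densities (1.1), where $d=d_V$ and

$$g(\mu_i)=\mathbf x_i^T\beta,\qquad\log\phi_i=\mathbf z_i^T\gamma,\qquad\beta\in\mathbb R^p,\ \gamma\in\mathbb R^q.$$

Write $\theta=(\beta,\gamma)$, and let $\ell(\theta)$ be the log-likelihood.

The structure used in [1] now holds without approximation for every such $V$. The variables $D_i=d_V(Y_i,\mu_i)$ follow a gamma generalized linear model, and the information for $(\beta,\gamma)$ is block diagonal. Given the $D_i$, the responses are independent two-point variables whose laws do not involve the dispersions. Hence the score for $\beta$ remains unbiased under any fixed misspecified dispersions. Conditional tests of a fully specified $\beta$ have exact level for arbitrary unknown $\phi_1,\dots,\phi_n$.

Identity (4.9) also supplies the regularity needed for penalized estimation with many covariates. We illustrate this with a standard likelihood argument ([5, 27]). No further condition on $V$ or on the moments of $Y$ is required.

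**Proposition 5.1.** *Assume that the covariates are deterministic with entries in $[-1,1]$, and that $g^{-1}:\mathbb R\to\Omega$ has a continuous positive derivative. Let the true $\theta_0$ have $s_0$ nonzero entries and $\|\theta_0\|_1\le L$, where $L\ge1$. Put $\kappa=\log\{4Ln(p+q)^2\}$, and let $\hat\theta$ maximize $\ell(\theta)-4\kappa\|\theta\|_0$ over $\|\theta\|_1\le L$. There is a constant $C$, depending only on $V$, $g$ and $L$, such that for $n\ge C$, with probability at least $1-Ce^{-\kappa}$, we have $\|\hat\theta\|_0\le2s_0+1$ and*

$$\frac1n\sum_{i=1}^n\Big[\{\mathbf x_i^T(\hat\beta-\beta_0)\}^2+\{\mathbf z_i^T(\hat\gamma-\gamma_0)\}^2\Big]\le\frac{C(s_0+1)\kappa}{n}.$$

*Proof.* The value of $C$ may change between lines. All pairs $(\mu_i,\phi_i)$ lie in a fixed compact rectangle. There $|\partial_\mu d_V|\le C(1+d_V)$. This follows from compactness when $d_V\le1$. When $d_V>1$ it follows from (4.9), since $|\mu-y^*|$ is then bounded below.

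Round $\theta$ towards zero to a point $\theta'$ of the grid of mesh $\{n(p+q)\}^{-1}$, so that $\|\theta-\theta'\|_1\le1/n$. By Gronwall's inequality, the density of $Y_i$ satisfies

$$f_{i,\theta}\le\bar f_{i,\theta'}:=f_{i,\theta'}\exp\big[C\{1+d_V(\cdot,\mu_i(\theta'))\}/n\big].$$

Since the deviance has a scaled chi-squared law, $\|\bar f_{i,\theta'}^{1/2}-f_{i,\theta'}^{1/2}\|_{L^2}\le C/n$. Put $H_i^2(\theta')=1-\int(f_{i,\theta'}f_{i,\theta_0})^{1/2}dy$. Then

$$\mathbb E\prod_i\Big\{\frac{\bar f_{i,\theta'}(Y_i)}{f_{i,\theta_0}(Y_i)}\Big\}^{1/2}\le C\exp\Big\{-\sum_iH_i^2(\theta')\Big\}.$$

At most $(e^\kappa/2)^j$ grid points in the parameter set have $j$ nonzero entries. By Markov's inequality and a union bound, with probability at least $1-Ce^{-\kappa}$,

$$\sum_iH_i^2(\theta')\le\frac12\{\ell(\theta_0)-\ell(\theta)\}+\kappa\|\theta\|_0+\kappa\qquad\text{for all }\theta .$$

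At $\hat\theta$ this gives $\sum_iH_i^2(\hat\theta')+\kappa\|\hat\theta\|_0\le(2s_0+1)\kappa$.

It remains to show that, on the rectangle, the Hellinger distance dominates a multiple of the Euclidean distance. Otherwise, by compactness and Fatou's lemma, either two distinct parameters have the same density or the two scores are linearly dependent at some parameter. The first is impossible, because $f/a$ has its unique maximum $(2\pi\phi)^{-1/2}$ at $y=\mu$. The second contradicts Theorem 4.3(c). Finally, rounding changes each linear predictor by at most $1/n$. □

## 6. Computation and examples

### 6.1. Evaluation and exact sampling

In any dimension, evaluating the density of Theorem 4.2(b) needs only one-dimensional integrals and the root of the monotone equation (3.1). Identity (4.6) gives an exact sampler.

1. Draw $Z\sim\mathcal N(0,\Sigma)$ and write $V(\mu)^{1/2}Z=\zeta u$, with $\zeta>0$ and $u\in S$.
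2. Solve (3.1) and (3.2) for $s$ and $s^*$.
3. Return $\mu+su$ with probability $s^*/(s+s^*)$, and $\mu-s^*u$ otherwise.

For the inverse Gaussian law this is the algorithm of [18].

### 6.2. Univariate models

For $V(y)=y^\alpha$ on $(0,\infty)$, condition (C1) holds exactly when $2\le\alpha\le4$. For $V(y)=\{y(1-y)\}^\alpha$ on $(0,1)$, it holds exactly when $\alpha\ge2$. Table 1 lists some solutions of (3.4). In each row, replacing $r$ by $-r$ turns $y$ into $y^*$.

**Table 1.** *Balanced residuals $r=r_V(y,\mu)$. With $d=r^2$, formula (1.1) is a density with mean $\mu$. The last two rows use Section 7.1.*

| $\Omega$ | $V(y)$ | Relation between $y$ and $r$ |
|---|---|---|
| $(0,\infty)$ | $y^2$ | $y=2\mu r/(1-e^{-2r})$ |
| $(0,\infty)$ | $y^3$ (inverse Gaussian) | $r=(y-\mu)/(\mu\sqrt y)$ |
| $(0,\infty)$ | $y^4$ | $y=(e^{2\mu r}-1)/(2r)$ |
| $(0,1)$ | $y^2(1-y)^2$ | $y=(1-e^{-2\mu r})/(1-e^{-2r})$ |
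| $(0,1)$ | $y^3(1-y)^3$ (simplex) | $r=(y-\mu)/\{\mu(1-\mu)\sqrt{y(1-y)}\}$ |
| $\mathbb R$ | $1$ (normal) | $y=\mu+r$ |
| $\mathbb R$ | $1+y^2$ | $y=\sinh\{r+\operatorname{arsinh}(\mu r/\sinh r)\}$ |

The first row has the exact mean of the gamma model together with the exact chi-squared deviance of the lognormal model.

The fourth row is the variance function that [25] used for the leaf blotch data. No exponential dispersion model has this variance function. Indeed, the Laplace transform $\mathcal L$ of a nondegenerate law on $[0,1]$ is entire of exponential type, and it has a complex zero by Hadamard's factorization theorem. At that zero $m=\mathcal L'/\mathcal L$ has a simple pole, which is incompatible with $m'=\phi m^2(1-m)^2$. Theorem 4.4 then excludes every analytic dispersion model satisfying (4.1) with this exact mean and variance. Table 1 nevertheless provides an exact likelihood with mean $\mu$ and this unit variance function.

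### 6.3. Multivariate models

*Bounded domains.* Condition (C2) holds whenever $\det V(y)=O(\operatorname{dist}(y,\partial\Omega)^2)$. For example, $V=\operatorname{diag}\{y_j^3(1-y_j)^3\}$ on $(0,1)^k$ gives a model for correlated proportions, with exact means and an unrestricted $\Sigma$. The longitudinal ophthalmological data, analysed under independence in [1], are of this type.

*Positive definite matrices.* For $n\times n$ matrices we have $k=n(n+1)/2$, and the Wishart variance function gives $a(y)\propto(\det y)^{-(n+1)/2}$. The determinant vanishes at least linearly at a finite end of a ray, and is $O(t^n)$ along an infinite ray. So (C2) holds.

*The orthant.* Let $k\ge2$ and $V=\operatorname{diag}(y_j^\alpha)$ on $(0,\infty)^k$. For $\alpha<2$, bounded sets have finite $\nu$-measure, so (C1) fails. For $\alpha\ge2$, every neighbourhood of a boundary point has infinite measure. Every open half-space that meets $\Omega$ contains a boundary point, so (C1) holds. Direct integration along rays shows that (C2) holds exactly when $2\le\alpha\le2+2/k$. The two conditions are therefore different.

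*The unit ball.* Let $B(y)=1-|y|^2$ and $\det V=B^{k+2}$. Then

$$r_V(y,\mu)=\{B(\mu)/B(y)\}^{1/2}\,V(\mu)^{-1/2}(y-\mu).$$

To see this, parametrize the line by $\mu+x/v$ and put $P(v)=v^2B(\mu+x/v)$. This is a quadratic with leading coefficient $B(\mu)$. The equation for $\rho$ says that $P^{-(k+2)/2}$ has equal integrals over $(1,\infty)$ and $(-\infty,-1/\rho)$. So $1$ and $-1/\rho$ are symmetric about the vertex of $P$. The equation for $h$ then gives

$$h^k=\frac k2\,B(\mu)^{k/2}\int_1^\infty P'P^{-(k+2)/2}\,dv=\{B(\mu)/B(y)\}^{k/2}.$$

## 7. Further extensions and discussion

### 7.1. Responses on the whole line

The proofs of Theorems 4.2(b) and 4.3 use the absence of lines only to obtain $\zeta\to\infty$ and $\mathbb E|Y|<\infty$. Both hold on $\Omega=\mathbb R$ if $V(y)\le C(1+y^2)$. In that case (C1) holds, and (3.4) gives $|y|\le C_\mu\exp(C_\mu\sqrt{d_V(y,\mu)})$. Theorem 4.3 thus extends to these variance functions.

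### 7.2. Exact zeros and discrete distributions

Section 8.3 of [1] suggests treating Poisson, binomial and compound Poisson responses as proper dispersion models. This is impossible if $\phi$ ranges over an interval. Suppose that $\nu$ in (2.1) is replaced by a measure with an atom at $y_0$, and that $d(y_0,\cdot)$ is continuous. By A1, the image of $\nu$ under $d(\cdot,\mu)$ does not depend on $\mu$. It has countably many atoms, and $d(y_0,\mu)$ is one of them. So $d(y_0,\cdot)$ is constant, and $P(Y=y_0)$ does not depend on $\mu$.

The balancing construction does survive on a latent scale.

**Proposition 7.1.** *Let $Q:\mathbb R\to[0,\infty)$ be nondecreasing, and let $\inf Q<\mu<\sup Q$. Put $W(t)=\int_0^t\{Q(v)-\mu\}\,dv$, and let $t_0$ be the midpoint of the interval on which $W$ is minimal. Put $\zeta(t)=|t-t_0|$ on that interval. Elsewhere, let $\zeta(t)$ be half the length of $\{W\le W(t)\}$. Then $(2\pi\phi)^{-1/2}e^{-\zeta(t)^2/(2\phi)}$ is the density of a variable $T$ with $\mathbb EQ(T)=\mu$, for every $\phi>0$.*

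*Proof.* The function $W$ is convex and tends to infinity in both directions. Hence $\{\zeta\le z\}$ is an interval of length $2z$, and $W$ takes equal values at its ends. The first fact gives the normalization. The second says that $Q$ has average $\mu$ on this interval. We conclude by Tonelli's theorem, as in Lemma 4.1. □

For $V(y)=y^\alpha$ with $\alpha<2$, or $V(y)=y(1-y)$, take $Q$ to be the inverse of $\int V^{-1/2}$, extended by constants. Then $Y=Q(T)$ has mean $\mu$, a density of the form (1.1) in the interior, and atoms at the finite end points. An integer-valued $Q$ gives count distributions with exact mean. These families are not proper dispersion models, and we do not claim orthogonality for them.

### 7.3. Limitations and open questions

Under (C1) alone, the deviance in Theorem 4.1 is not explicit and involves arbitrary choices when $k\ge2$. In Theorem 4.2(b), we have shown orthogonality of $\mu$ to the scale of $\Sigma$, not to its shape, and we make no claim about marginal distributions. Proposition 5.1 concerns a global maximizer and says nothing about the cost of computing it. We do not know whether analyticity can be replaced by smoothness in Theorem 4.4.

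## Appendix: Standard facts used in the proofs

**A1.** Two measures on a Euclidean space whose Laplace transforms are finite and equal on a nonempty open set are equal. Apply this to images under $z\mapsto zz^T$, which determines $z$ up to sign. It follows that a continuous $\psi$ is odd if $\int\psi(z)e^{-z^T\Sigma^{-1}z/2}dz$ converges absolutely and vanishes for every positive definite $\Sigma$.

**A2.** An open convex set that contains no line is mapped into the positive orthant by some invertible affine map. Indeed, the normals of the half-spaces containing it span $\mathbb R^k$.

**A3.** On a smooth manifold, every lower semicontinuous function with values in $[0,\infty]$ is the increasing limit of nonnegative smooth functions. If $G$ is continuous, $M$ is lower semicontinuous and $G<M$, then some smooth function lies strictly between them. Both statements follow from partitions of unity.

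**A4.** (Whitney [26].) A smooth function of $(\mu,\tau)$, defined near $\tau=0$ and even in $\tau$, is a smooth function of $(\mu,\tau^2)$.
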